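# A SHORT CONVERGENCE PROOF FOR A TRUST REGION AND CONJUGATE SUBGRADIENT ALGORITHM WITH A SMALL BUNDLE RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Gardašević-Filipović and Djuranović-Miličić for their method of minimizing a nondifferentiable convex function. The iterates are assumed to lie in a compact subset of the interior of the domain. The original requirement that the parameters be "small enough" is made explicit: the bundle radius is at most a constant times the fourth power of the stopping tolerance. The algorithm then stops after finitely many iterations. If it is restarted with such parameters tending to zero, every accumulation point is a minimizer. An example shows that the theorem is false if the parameters are only required to be small independently of one another.

**Keywords:** nonsmooth convex optimization, trust region method, conjugate subgradient method, null steps, finite termination.

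## 1. INTRODUCTION

We are concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

in which $f:R^n\to R\cup\{+\infty\}$ is a proper convex function, possibly nondifferentiable.

Classical methods for (1.1) include (i) subgradient methods (see [9]), (ii) conjugate subgradient methods (see [6], [7], [10]) and (iii) bundle methods (see [1], [4], [5]). The algorithm of Gardašević-Filipović and Djuranović-Miličić [2] first tries a trust region step on a bundle model. It takes a conjugate subgradient step if the trial fails. Their main result, [2, Theorem 4.1], states that a sequence generated by the algorithm and contained in a compact set has an accumulation point $x_\infty$ with $0\in\partial f(x_\infty)$. The only earlier argument we know is the one in [2]. It uses directional derivatives, two lemmas on limits of the models, nested subsequences and a limiting model.

Our proof rests on one estimate: every stored subgradient $g_j$ satisfies $g_j^Tp\ge\frac34\|p\|^2$, where $-p$ is the search direction. A subgradient $g$ found in an unsuccessful step satisfies $g^Tp<\frac12\|p\|^2$. It is therefore far from all stored subgradients, and in a bounded set this cannot go on forever.

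The algorithm is left unchanged, but two premises of [2] have to be made precise.

- In [2] the subdifferentials near the iterates are taken to be nonempty and bounded. We state this as the assumption that the compact set lies in the interior of the domain. It is automatic when $f$ is finite.
- In [2] the parameters $\epsilon,\gamma,\mu$ are required to be "small enough", and no bound is given. We use the explicit bound (4.1), under which $\mu$ is small relative to $\epsilon$. Some relation between the parameters is indispensable, because the theorem fails for certain arbitrarily small triples.

Under these premises the algorithm always stops. So for fixed parameters the theorem of [2] holds vacuously, there being no infinite sequence. We therefore prove it in a stronger, nonvacuous form which also allows restarts.

The mechanism that ends a series of unsuccessful steps is due to Lemaréchal [7] and Wolfe [10]; see also [4, Chapter IX], [6, Lemma 2] and [3, Section 2.2]. Counting successful steps by their decrease, estimating the error at a stop and restarting with smaller tolerances are standard too (see [1], [5], [6]). The classical argument obtains $g_j^Tp\ge\|p\|^2$ for the subgradients from which $p$ is computed. In [2] these are only the currently active ones. What we add is Lemma 4.1, which covers the inactive ones, and the counterexample.

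Section 2 contains two elementary facts and Section 3 recalls the algorithm. The proof is in Section 4 and the counterexample in Section 5.

## 2. THEORETICAL PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{conv}$ for the convex hull and $dom(f)$ for the set on which $f$ is finite. The subdifferential $\partial f(x)$ consists of the vectors $g$ with

$$f(z)\ge f(x)+g^T(z-x)\quad\text{for all } z\in R^n. \tag{2.1}$$

In particular, $x$ solves (1.1) exactly when $0\in\partial f(x)$.

**Proposition 2.1.** *The set $\partial f(x)$ is nonempty and bounded if and only if $x$ is an interior point of $dom(f)$. On a compact set of interior points the subgradients are uniformly bounded.*

*Proof.* See [8, Theorems 23.4 and 24.7]. □

**Lemma 2.1.** *Let $\ell_i$ be finitely many affine functions with gradients $g_i$. The function $\psi(\delta)=\max_i\ell_i(\delta)+\frac12\|\delta\|^2$ has a unique minimizer. A point $\delta$ is this minimizer if and only if $-\delta$ is a convex combination of the active gradients, that is, of those $g_i$ for which $\ell_i(\delta)$ attains the maximum.*

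*Proof.* Existence and uniqueness follow from strong convexity. If $-\delta=\sum\lambda_ig_i$ is such a combination, then the convex function $\sum\lambda_i\ell_i+\frac12\|\cdot\|^2$ lies below $\psi$, equals $\psi$ at $\delta$, and has zero gradient there. So $\delta$ minimizes $\psi$. If $-\delta$ is not such a combination, separation gives a vector $d$ with $(g_i+\delta)^Td<0$ for all active $i$. A small move along $d$ then decreases $\psi$. □

## 3. THE MODEL ALGORITHM

At iteration $k$ the algorithm of [2] keeps the triplets $(x_i,f(x_i),g_i)$ for $i$ in an index set $I_k$. They define the functions

$$f_i(x)=f(x_i)+g_i^T(x-x_i),\qquad \hat f_k(x)=\max_{i\in I_k}f_i(x),\qquad \Phi_k(x)=\hat f_k(x)+\tfrac12\|x-x_k\|^2 .$$

**Algorithm**

- **Step 0:** Choose $\frac12<\beta<1$, $0<\eta<1$ and sufficiently small $\epsilon,\gamma,\mu>0$. Choose $x_1$ and $g_1\in\partial f(x_1)$. Put $k=1$, $I_0=\emptyset$.

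- **Step 1:** Put $I_k=\{k\}\cup\{i\in I_{k-1}\mid \|x_i-x_k\|<\mu\}$.

- **Step 2:** Let $\delta_k$ minimize $\Phi_k(x_k+\delta)$ over $\delta\in R^n$. Put $\hat I_k=\{i\in I_k\mid f_i(x_k+\delta_k)=\hat f_k(x_k+\delta_k)\}$.

- **Step 3:** Let $p_k$ be the point of least norm in $\operatorname{conv}\{g_i\mid i\in\hat I_k\}$. Stop if $\|\delta_k\|<\epsilon$ or $\|p_k\|\le\epsilon$.

- **Step 4:** Put $\triangle f_k=f(x_k)-f(x_k+\delta_k)$, $\triangle\Phi_k=f(x_k)-\Phi_k(x_k+\delta_k)$ and $r_k=\triangle f_k/\triangle\Phi_k$.

- **Step 5:** If $r_k\ge\beta$, put $x_{k+1}=x_k+\delta_k$, choose $g_{k+1}\in\partial f(x_{k+1})$, increase $k$ by one and return to Step 1.

- **Step 6:** Otherwise choose $\alpha_k>\gamma$ with $\alpha_k\|p_k\|\le\epsilon\eta\mu$, and choose $g_{k+1}\in\partial f(x_k-\alpha_kp_k)$.

- **Step 7:** If $g_{k+1}^Tp_k\ge\frac\eta2\|p_k\|^2$, put $x_{k+1}=x_k-\alpha_kp_k$. If not, put $x_{k+1}=x_k$; we call this a *null step*. Increase $k$ by one and return to Step 1.

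A *run* is one execution of the Algorithm with fixed parameters. By Lemma 2.1,

$$-\delta_k\in\operatorname{conv}\{g_i\mid i\in\hat I_k\},\qquad\text{and hence}\qquad \|p_k\|\le\|\delta_k\|. \tag{3.1}$$

Thus a run stops exactly when $\|p_k\|\le\epsilon$.

**Remark 1.** Our $p_k$ is $-\bar\delta_k$ in the notation of [2], where the second test of Step 3 is printed without its summation sign. The maximum in $\hat f_k$ is taken over $I_k$, as in [2, Remark 1]. We have omitted the trust region radius of [2], which equals $\max_{i\in I_k}\|g_i\|$. By (3.1) it never restricts $\delta_k$.

**Remark 2.** After a null step, $g_{k+1}$ is stored with $x_{k+1}=x_k$, as in [2], although it was computed at a nearby point. So $f_{k+1}$ need not lie below $f$. Our proof does not require it to.

## 4. CONVERGENCE PROOF

Fix a compact set $B$ in the interior of $dom(f)$. Choose $\rho>0$ so that $B_\rho=\{x\mid\operatorname{dist}(x,B)\le\rho\}$ also lies in the interior. By Proposition 2.1, there is $L>0$ bounding the norms of all subgradients on $B_\rho$. By (2.1), $|f(x)-f(y)|\le L\|x-y\|$ for $x,y\in B_\rho$.

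We take "sufficiently small" in Step 0 to mean

$$\epsilon\le1,\qquad \mu\le\min\Big\{\rho,\ \frac{\epsilon^4}{200L^3}\Big\}. \tag{4.1}$$

Suppose that $x_1,\dots,x_k\in B$. By Steps 5–7, each $g_i$ with $i\le k$ belongs to $\partial f(y_i)$ for a point $y_i$ with $\|y_i-x_i\|\le\mu$. Hence $y_i\in B_\rho$ and $\|g_i\|\le L$. For $i\in I_k$, Step 1 gives $\|x_i-x_k\|<\mu$, and so

$$|f_i(x_k)-f(x_k)|\le\sigma:=2L\mu. \tag{4.2}$$

**Lemma 4.1.** *Assume (4.1) and $x_1,\dots,x_k\in B$. If the run does not stop at iteration $k$, then*

$$\triangle\Phi_k\ge\tfrac14\epsilon^2\qquad\text{and}\qquad g_j^Tp_k\ge\tfrac34\|p_k\|^2\quad\text{for all } j\in I_k .$$

*Proof.* Write $p=p_k$, $q=-\delta_k$ and $v=f(x_k)-\hat f_k(x_k-q)$. By (3.1), $\epsilon<\|p\|\le\|q\|\le L$. Thus (4.1) gives $\sigma\le\epsilon^4/(100L^2)\le\epsilon^2/100$.

We have $f_i(x_k-q)=f_i(x_k)-g_i^Tq$. So (4.2) yields $v\ge g_i^Tq-\sigma$ for $i\in\hat I_k$, and $v\le g_j^Tq+\sigma$ for $j\in I_k$. Averaging the first inequality with the weights that represent $q$ in (3.1), we get

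$$\|q\|^2-\sigma\ \le\ v\ \le\ g_j^Tq+\sigma,\qquad j\in I_k. \tag{4.3}$$

In particular, $\triangle\Phi_k=v-\frac12\|q\|^2\ge\frac12\epsilon^2-\sigma\ge\frac14\epsilon^2$.

Since $p$ is a convex combination of the $g_j$, (4.3) also gives $p^Tq\ge\|q\|^2-2\sigma$. Together with $\|p\|\le\|q\|$, this implies

$$\|p-q\|^2\le2\|q\|^2-2p^Tq\le4\sigma .$$

Therefore, for every $j\in I_k$,

$$g_j^Tp\ \ge\ g_j^Tq-2L\sqrt\sigma\ \ge\ \|q\|^2-2\sigma-2L\sqrt\sigma\ \ge\ \|p\|^2-\frac{\epsilon^2}{50}-\frac{\epsilon^2}{5}\ \ge\ \frac34\|p\|^2. \qquad\square$$

**Lemma 4.2.** *Under (4.1), a run whose iterates lie in $B$ has only finitely many iterations, and $f(x_k)$ is nonincreasing along it.*

*Proof.* By Lemma 4.1, a move in Step 5 lowers $f$ by at least $\beta\epsilon^2/4$. By (2.1), a move in Step 7 lowers $f$ by at least $\alpha_kg_{k+1}^Tp_k\ge\gamma\eta\epsilon^2/2$. This proves monotonicity. Since $f$ is bounded on $B$, it also shows that there are only finitely many moves.

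If the run were infinite, all iterations from some index $K$ on would be null steps. For $K\le j\le k$ we would have $x_j=x_k$, and so $j\in I_k$. Lemma 4.1 and the failed test in Step 7 then give

$$(g_j-g_{k+1})^Tp_k>\tfrac34\|p_k\|^2-\tfrac12\|p_k\|^2,\qquad\text{so}\qquad \|g_j-g_{k+1}\|>\tfrac14\|p_k\|>\tfrac14\epsilon .$$

The vectors $g_K,g_{K+1},\dots$ would lie in a ball of radius $L$ at mutual distances greater than $\epsilon/4$, which is impossible. □

Lemma 4.2 already implies [2, Theorem 4.1] under (4.1), since it excludes an infinite run in $B$. For the stronger form we allow a *restart* after each stop. This is a new run from the last point, with new parameters and with $\epsilon$ at most half its previous value. The iterates of successive runs are numbered consecutively.

**Theorem 4.1.** *Let $B$ be a compact subset of the interior of $dom(f)$. Let $\{x_k\}\subset B$ be an infinite sequence generated by the Algorithm, with or without restarts, the parameters of each run satisfying (4.1). Then $\{x_k\}$ has an accumulation point, and every accumulation point $x_\infty$ satisfies*

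$$0\in\partial f(x_\infty).$$

*Proof.* By Lemma 4.2 there are infinitely many runs, so $\epsilon\to0$ and $\mu\to0$ along them. The same lemma shows that $f(x_k)$ decreases to a limit $f_\infty$.

Suppose a run stops at $x_k$, and let $z\in R^n$. For $i\in I_k$ we have $\|y_i-x_k\|\le2\mu$, and hence

$$f(z)\ge f(y_i)+g_i^T(z-y_i)\ge f(x_k)+g_i^T(z-x_k)-4L\mu .$$

Average with the weights that represent $p_k$. Since $\|p_k\|\le\epsilon$, we obtain

$$f(x_k)\le f(z)+\epsilon\|z-x_k\|+4L\mu. \tag{4.4}$$

As $B$ is bounded, passing to the limit over the runs gives $f_\infty\le f(z)$ for every $z$. By compactness, $\{x_k\}$ has an accumulation point. Any such point satisfies $f(x_\infty)=f_\infty$, because $f$ is continuous on $B$. So $x_\infty$ minimizes $f$, that is, $0\in\partial f(x_\infty)$. □

**Remark 3.** Sequences as in Theorem 4.1 exist, for example, whenever $f$ is finite and the level set $B=\{x\mid f(x)\le f(x_1)\}$ is bounded. The descent estimates above keep the iterates in $B$ by induction. If $\gamma<\epsilon\eta\mu/L$, then Step 6 can always be carried out with $\alpha_k=\epsilon\eta\mu/L$.

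**Remark 4.** The last point of a single run satisfies (4.4), but it need not be a minimizer. For $f(x)=x^2/2$ and $x_1=\epsilon/2$ the run stops at once. So the theorem of [2] can only refer to infinite sequences.

## 5. THE ROLE OF THE PARAMETERS

This section is not needed for the proof. It shows that (4.1) cannot be replaced by separate upper bounds on $\epsilon,\gamma,\mu$ depending only on $f,B,\beta,\eta$.

Let $T=\{100^{-m}\mid m=1,2,\dots\}$.

**Proposition 5.1.** *There is a convex $1$-Lipschitz function $f:R^2\to R$ which attains its minimum and has the following property. For any $\beta,\eta$ as in Step 0, any $\mu>0$ and any $t\in T$ with $12t\le\eta\mu$, the Algorithm with $\epsilon=\gamma=t$ has an infinite run in the unit ball whose only accumulation point is not a minimizer.*

*Proof.* Put $c=(0,-1)^T$. For $s\in T$ put

$$z_s=(s^2,-s^3)^T,\qquad a_s=(2s,s)^T,\qquad b_s=(2s,-s)^T,$$

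$$P_s(x)=a_s^T(x-z_s)-9s^3,\qquad Q_s(x)=b_s^T(x-z_s)+s^3 .$$

Both $P_s(x)$ and $Q_s(x)$ are at most $-s^3+3s\|x\|$. Define

$$f(x)=\sup\{0,\ c^Tx,\ P_s(x),\ Q_s(x)\mid s\in T\}.$$

This function is convex and $1$-Lipschitz, and $\min f=f(0)=0$.

Fix $t$ as in the statement and drop the subscript $t$. Put

$$p=(2t,0)^T,\qquad x_1=z+5ta,\qquad y=z-5tp .$$

The points $x_1,z,y$ have norm at most $13t^2$. At these points the pieces with $s\ne t$ are at most $-s^3+39st^2$. This is less than $t^3$, because $s\le t/100$ or $s\ge100t$. The remaining values are as follows.

| point $x$ | $P(x)$ | $Q(x)$ | $c^Tx$ | $f(x)$ |
|---|---|---|---|---|
| $x_1$ | $16t^3$ | $16t^3$ | $t^3-5t^2$ | $16t^3$ |
| $z$ | $-9t^3$ | $t^3$ | $t^3$ | $t^3$ |
| $y$ | $-29t^3$ | $-19t^3$ | $t^3$ | $t^3$ |

Hence $a\in\partial f(x_1)$, $b\in\partial f(z)$ and $c\in\partial f(y)$. We start at $x_1$, use these subgradients, and always take $\alpha_k=5t>\gamma$. All directions below satisfy $\epsilon<\|p_k\|\le\sqrt5\,t$. So the run does not stop, and $\alpha_k\|p_k\|\le12t^2\le\epsilon\eta\mu$, as Step 6 requires.

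*The first iteration.* Here $\hat f_1=P$ and $p_1=-\delta_1=a$. We have $\triangle\Phi_1=\frac52t^2$. Since $f\ge0$, we also have $\triangle f_1\le16t^3$, so $r_1<\beta$. Step 6 reaches the point $z$ and gives $g_2=b$. As $b^Ta=3t^2\ge\frac\eta2\|a\|^2$, Step 7 sets $x_2=z$. The index $1$ stays in the bundle, because $\|x_1-z\|\le\epsilon\eta\mu<\mu$.

*The later iterations.* Suppose that $x_k=z$ and that the stored linearizations are $P$, $Q$ and possibly copies of $c^Tx$. This is the case for $k=2$. For $\delta=(-2t,5t^2)^T$ we have

$$P(z+\delta)=Q(z+\delta)=-4t^2-4t^3>t^3-5t^2=c^T(z+\delta),$$

and $-\delta\in\operatorname{conv}\{a,b\}$. By Lemma 2.1, $\delta_k=\delta$. The active gradients are $a$ and $b$, so $p_k=p$. Further,

$$\triangle\Phi_k=2t^2+5t^3-\tfrac{25}2t^4\ge2t^2,\qquad \triangle f_k\le t^3,$$

so $r_k<\beta$. Step 6 reaches $y$ and gives $g_{k+1}=c$. Since $c^Tp=0$, this is a null step. The new linearization is $f(z)+c^T(x-z)=c^Tx$, so the same situation recurs.

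Thus $x_k=z$ for all $k\ge2$, while $f(z)=t^3>\min f$. □

**Remark 5.** The argument in [2] uses no relation between $\mu$ and $\epsilon$, so Proposition 5.1 shows that it has a gap. In its treatment of infinitely many null steps, an inequality is divided by $f(x_k+\delta_k)-f(x_k)$ without being reversed, although formula (4.7) of [2] says that this number is negative.

**Remark 6.** Deleting the stopping tests is no substitute for restarts, even under (4.1). Given $\epsilon\le1$ and $\mu$, choose $t\in T$ with $12t^2\le\epsilon\eta\mu$, and let $\gamma<5t$. Without the tests, the run constructed above is again admissible and stays at the nonoptimal point $z$.

## 6. CONCLUSION

For iterates in a compact subset of the interior of the domain and parameters satisfying (4.1), the convergence theorem of [2] follows from Lemma 4.1 and the compactness of a ball. The same argument gives the error bound (4.4) and, with restarts, the optimality of every accumulation point. A relation between the parameters is necessary, but we do not know whether the exponent $4$ in (4.1) is the best possible.
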